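# The Travelling Agent Problem with Transit Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Travelling Agent Problem, sites with independent success probabilities are to be ordered so as to minimize the expected time of a search. We consider sites grouped into $m$ subnetworks. Latencies are symmetric, depend only on the subnetworks involved, and are strictly smaller within a subnetwork than from it to any other. We determine, assuming P ≠ NP, which fixed latency tables of this kind make the problem tractable.

Call a subnetwork *transit* if stopping in it on the way between two others adds less than one of its local latencies. With at most one transit subnetwork, an optimal tour of $n$ sites can be found in $O(n^{3m+4})$ arithmetic operations, although the usual rule of sorting each subnetwork by ratios fails. With two or more, the problem is NP-hard for every such table. In particular, three subnetworks are always tractable, while four equally spaced subnetworks on a line can give a strongly NP-hard problem.

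## 1 Introduction

Imagine hunting for a spare part in three towns along one road. It seems clear that in each town the most promising shops should be tried first. However, every drive between the outer towns passes through the middle one, where a single stop adds no driving. A quick call at an unpromising shop may be the best use of that stop. How much harder do such stops make the planning?

We ask this question in the model of Moizumi and Cybenko [MC]. A *latency table* $L$ gives nonnegative rational latencies $L_{XY}=L_{YX}$ between $m$ subnetworks, and latencies $L_{0X}$ to and from a home site $0$. We write $L_X=L_{XX}$ for the latency between two sites of $X$.

> **The problem TAP($L$).** There are $n$ sites, each in one of the subnetworks, some of which may be empty. Trying site $i$ takes time $t_i>0$ and succeeds with probability $p_i$, independently of the other sites. These numbers are rational. An agent leaves home and tries the sites in a chosen order. It returns home after the first success or after the last site. Find an order that minimizes the expected time.

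Moizumi and Cybenko solved the case of two subnetworks. They sort each subnetwork $X$ by the ratios $(t_i+L_X)/p_i$ and merge the lists by dynamic programming. They also state, without proof, that this extends to any number of subnetworks whenever local latencies are smaller than the others [MC, Section 2.3].

The same method is classical for scheduling families of jobs with setup times, where the setups are assumed to obey a triangle inequality [MP]. Products that shorten a changeover have been modelled in lot sizing [MCA]. The earlier hardness proofs for the agent problem [MC, MM], and for the related minimum latency problem on trees [S], use networks whose latency structure grows with the input. They do not apply to a fixed table. We know of no earlier treatment of fixed tables for which sorting fails.

We call a subnetwork $A$ **transit** if
$$L_{XA}+L_{AY}<L_{XY}+L_A\quad\text{for some subnetworks }X,Y.$$
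We show that, when local latencies are strictly smaller than those to other subnetworks, TAP($L$) is polynomial if at most one subnetwork is transit and NP-hard otherwise. Three consequences are worth noting.

- Transit subnetworks are common in metric networks. If $L_A>0$, it is enough for $A$ to lie on a shortest route between two other subnetworks.
- The extension stated in [MC] fails for three subnetworks, but a different polynomial algorithm replaces it.
- For four subnetworks there is no such replacement unless P = NP.

Section 2 states the classification and gives the algorithm. Section 3 proves hardness, and Section 4 concludes.

## 2 The Problem on a Fixed Network

Write $l_{ij}$ for the latency between sites $i$ and $j$, and put $q_i=1-p_i$. A tour $T=\langle i_1,\dots,i_n\rangle$, with $i_0=0$ and $Q_k=q_{i_1}\cdots q_{i_k}$, has expected time
$$C_T=\sum_{k=1}^n Q_{k-1}\bigl(l_{i_{k-1}i_k}+t_{i_k}+p_{i_k}l_{i_k0}\bigr)+Q_nl_{i_n0}.\tag{1}$$

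**Assumption 1** *$L_{XY}>L_X$ for all distinct subnetworks $X,Y$.*

**Theorem 1** *Let $L$ be a fixed table satisfying Assumption 1. If at most one subnetwork is transit, then TAP($L$) is solvable in polynomial time. Otherwise it is NP-hard.*

This combines Theorems 4, 6 and 7 below.

We first check that sorting can fail. Take subnetworks $X,A,Y$ with local latencies $10$, home latencies $20$, $L_{XA}=L_{AY}=20$ and $L_{XY}=40$. Take the following sites.

| Site | Subnetwork | $p$ | $t$ |
|---|---|---|---|
| $x$ | $X$ | $1/2$ | $1$ |
| $y$ | $Y$ | $1/2$ | $100$ |
| $a$ | $A$ | $1/2$ | $200$ |
| $a'$ | $A$ | $1/100$ | $1$ |

The ratios of $a$ and $a'$ are $420$ and $1100$, so sorting puts $a$ first. Among tours with $a$ before $a'$, the tour $\langle x,y,a,a'\rangle$ costs $167.375$ and all others cost more than $180$. The tour $\langle x,a',y,a\rangle$ costs only $165.35$.

It is convenient to charge local latencies to the sites. Define the *reduced latencies*
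$$d(X,Y)=L_{XY}-\tfrac12(L_X+L_Y),\qquad d(0,X)=d(X,0)=L_{0X}-\tfrac12L_X,$$
and the *saving function* of a subnetwork $A$,
$$g_A(X,Y)=\max\{0,\;d(X,Y)-d(X,A)-d(A,Y)\},$$
where $X,Y$ range over subnetworks. Then $d(X,X)=0$, and $A$ is transit exactly when $g_A$ is not identically zero. Assumption 1 gives $d(X,Y)>0$ for $X\ne Y$.

### 2.1 The Order within a Subnetwork

We use the familiar view of sequencing as composition of affine maps (see [KMS]). For a site $i\in X$, put
$$f_i(y)=c_i+q_iy,\qquad c_i=t_i+L_X+p_i\,d(0,X).$$
Let $E_{ij}$ be translation by the reduced latency between $i$ and $j$. Then (1) becomes
$$C_T=E_{0i_1}f_{i_1}E_{i_1i_2}f_{i_2}\cdots f_{i_n}E_{i_n0}(0).\tag{2}$$

Let $r(f)$ denote the fixed point of an affine map $f$ with slope in $(0,1)$. If $f,f'$ have slopes $q,q'\in(0,1)$, then
$$ff'(y)-f'f(y)=(1-q)(1-q')\bigl(r(f)-r(f')\bigr).\tag{3}$$
Hence, in a composition of increasing maps, if exchanging adjacent factors $ff'$ does not decrease the value, then $r(f)\le r(f')$.

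An instance is in *general position* if:

- the $p_i$ are distinct and lie in $(0,1)$;
- the ratios $(t_i+L_X)/p_i$ are distinct within each subnetwork;
- no three of the points $(p_i,t_i)$ are collinear.

This can be arranged in polynomial time. All tour costs are multiples of $1/K$, where $K$ is the product of the denominators in the data. Choose $\eta>0$, with polynomially many bits, so that moving each point by at most $\eta$ changes every cost by less than $1/(2K)$. Move the points one at a time. Each must avoid $O(n^2)$ lines, so one of $O(n^2)$ candidates on a short parabolic arc will do. Every optimal tour of the new instance is optimal for the old one.

We assume general position for the rest of Section 2. The next theorem is the argument of [MP, MC], stated with the hypothesis that it needs.

**Theorem 2** *Suppose $X$ is not transit. In an optimal tour, the sites of $X$, other than the first and last sites of the tour, appear in increasing order of $(t_i+L_X)/p_i$.*

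**Proof –** Let $i,j$ be successive such sites. We have $r(f_i)=(t_i+L_X)/p_i+d(0,X)$, so we must show $r(f_i)\le r(f_j)$. If the sites are adjacent, exchange them and use (3).

Otherwise write (2) as $Uf_iVf_jW(0)$, and consider the tour obtained by moving $i$ to just before $j$. Its composition is $UVf_if_jW$, except that two translations $d(P,X)+d(X,Y)$ are replaced by $d(P,Y)$, for some subnetworks $P,Y$. Since $X$ is not transit, this replacement does not increase the value. Optimality and (3) give $r(f_i)\le r(V)$. Moving $j$ to just after $i$ likewise gives $r(V)\le r(f_j)$. Q.E.D.

For a transit subnetwork we compare three sites at a time. Put
$$\sigma(j,k)=\frac{t_k-t_j}{p_k-p_j}.$$

**Theorem 3** *Let $i,j,k$ be sites of the same subnetwork that occur in this order in an optimal tour. If $p_j<p_i$ and $p_j<p_k$, then $\sigma(j,i)<\sigma(j,k)$.*

**Proof –** Let $X$ be the subnetwork, and write (2) as $Uf_iVf_jV'f_kW(0)$. The four maps
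$$G=f_if_j^{-1},\qquad P=f_jV,\qquad P'=f_jV',\qquad G'=f_kf_j^{-1}$$
have slopes in $(0,1)$, and
$$f_iVf_jV'f_k=GPP'G'f_j.$$
Because $i,j,k$ all lie in $X$, we may exchange $i$ with $j$, or $V$ with $V'$, or $j$ with $k$, without altering any translation. The resulting tours have middle parts
$$PGP'G'f_j,\qquad GP'PG'f_j,\qquad GPG'P'f_j.$$
Optimality and (3) therefore give
$$r(G)\le r(P)\le r(P')\le r(G').$$

The graphs of $f_i$ and $f_j$ meet at $y=\sigma(j,i)+d(0,X)$. Thus $r(G)=f_j(\sigma(j,i)+d(0,X))$, and similarly for $G'$. Since $f_j$ is increasing, $\sigma(j,i)\le\sigma(j,k)$. General position excludes equality. Q.E.D.

In words, among the sites of $X$ with larger probability than $j$, a line through $(p_j,t_j)$ separates those visited before $j$ from those visited after it.

### 2.2 The Single Transit Case

**Theorem 4** *Let $L$ be a fixed table with $m\ge2$ subnetworks, at most one of which is transit. Then TAP($L$) can be solved with $O(n^{3m+4})$ arithmetic operations on numbers of polynomial length. Assumption 1 is not needed.*

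A table with $m=1$ is covered by adding an empty copy of its subnetwork.

**Outline of the proof –** We split the tour recursively at the least probable site of the transit subnetwork, as in a Cartesian tree [V]. By Theorem 3, each piece is cut out by two lines, so there are only polynomially many possible pieces. A related decomposition has been used for noncrossing rays in the plane [FG].

**Proof –** Let $A$ be the transit subnetwork, or any subnetwork if there is none. Try all choices of the first and last sites of the tour, and call the remaining sites *inner*.

**Step 1 – The states.** For an inner site $j\in A$, list the inner sites $k\in A$ with $p_k>p_j$ in increasing order of $\sigma(j,k)$. Call the initial segments of this list *$j$-prefixes* and its final segments *$j$-suffixes*.

Let $\mathcal F$ consist of the intersections of a $j$-suffix with a $j'$-prefix, over all $j,j'$, where either set may be replaced by the set of all inner sites of $A$. Then $|\mathcal F|=O(n^4)$.

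Sort the inner sites of every other subnetwork by ratio. A set $S$ of inner sites is *regular* if $S\cap A\in\mathcal F$ and $S$ meets each sorted list in an interval. There are $O(n^{2m+2})$ regular sets.

**Step 2 – The recurrence.** For subnetworks $X,Y$, put $M(X,\emptyset,Y)=d(X,Y)$. For nonempty regular $S$, put
$$M(X,S,Y)=\min\Bigl\{M(X,S_1,Z)+\Bigl(\prod_{i\in S_1}q_i\Bigr)\bigl(c_j+q_jM(Z,S_2,Y)\bigr)\Bigr\}.$$
Here $Z$ is the subnetwork of $j$. The minimum is over partitions $S=S_1\cup\{j\}\cup S_2$ with $S_1,S_2$ regular, subject to the following rules.

- If $S$ meets $A$, then $j$ is the least probable site of $S\cap A$, and $S_1\cap A$ is the intersection of $S$ with a $j$-prefix.
- Otherwise $S_1=\emptyset$, and $j$ is the first site of one of the intervals of $S$.

An empty minimum is $+\infty$.

An ordering of $S$, entered from $X$ and left towards $Y$, defines an affine map as in (2). Its slope $\prod_{i\in S}q_i$ does not depend on the ordering. By induction, every finite $M(X,S,Y)$ is the constant term of this map for an actual ordering.

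**Step 3 – Correctness.** Consider an optimal tour with the chosen first and last sites. Call a run of consecutive inner sites *good* if each of its two neighbours is either an end of the tour, or an inner site of $A$ less probable than every site of $A$ in the run.

The sites of $A$ in a good run are exactly the inner sites of $A$ that lie between its neighbours and are more probable than those neighbours that are inner. By Theorem 3 they form a member of $\mathcal F$. By Theorem 2 the run is therefore regular.

The run of all inner sites is good. Splitting a good run at its least probable site of $A$ gives two good runs, and Theorem 3 shows that the recurrence allows this split. A run that misses $A$ is regular and can be removed one site at a time from the front. So the recurrence includes the optimal tour.

**Step 4 – Running time.** Each regular set has $O(n^m)$ allowed partitions. The splits of the members of $\mathcal F$ and the required products can be tabulated in $O(n^6)$ operations. Multiplying by the $O(n^2)$ choices of ends gives the bound. Each stored value belongs to an actual ordering, so it has polynomial length. Q.E.D.

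## 3 The Problem with Two Transit Subnetworks

Throughout this section Assumption 1 holds, and $A\ne B$ are transit subnetworks. We first reduce an auxiliary placement problem to TAP($L$). We then treat separately the cases in which $g_A$ and $g_B$ are incomparable and comparable.

### 3.1 Posts and Couriers

A *layout* has the following rational data.

- There are numbers $z_0<\dots<z_\kappa$, called *gaps*.
- There are $\kappa$ sites called *posts*, each in a specified subnetwork. Post $k$ stands between gaps $z_{k-1}$ and $z_k$.
- There are further sites in $A$ or $B$, called *couriers*. Courier $j$ has a number $\lambda_j$, which is zero unless specified, and a quadratic $F_j(z)=w_jz^2-2\tau_jz+\text{const}$ with $w_j>0$.

A *placement* is a tour that visits the posts in order. It puts each courier $j$ in some gap $z(j)$. Let $\Lambda$ be the sum of the reduced latencies along the whole tour, from home to home. Define
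$$\Phi=\sum_jF_j(z(j)),\qquad \Psi=\sum_{i\text{ before }j}\tau_iw_j+\sum_j\lambda_jz(j),$$
where the sums are over couriers.

**Theorem 5** *Given a layout, one can compute in polynomial time probabilities and compute times for its sites so that every optimal tour is a placement minimizing $(\Lambda,\Phi,\Psi)$ lexicographically.*

*Moreover, let $D\ge n$ be an integer such that the layout data and the reduced latencies are multiples of $1/D$ with absolute value at most $D$. Then all numerators and denominators produced can be kept below $D^{O(1)}$.*

**Proof –** A suitable $D\ge2$ with polynomially many bits always exists. Let $h$ be a sufficiently large fixed power of $D$. Give post $k$ the values
$$w=2h^2(z_k-z_{k-1}),\qquad \tilde\tau=h^2(z_k^2-z_{k-1}^2),$$
and give courier $j$ the value $\tilde\tau_j=\tau_j-\lambda_j/(2h^2)$. For any tour, put
$$\Omega=h^3\Lambda+\sum_{i\text{ before }j}\tilde\tau_iw_j,$$
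where the sum is now over all sites.

**Step 1 – Minimizing $\Omega$.** The ratios $\tilde\tau/w=(z_{k-1}+z_k)/2$ increase along the posts. Each pair of posts visited out of order therefore adds at least $h^4D^{-O(1)}$ to the contribution of pairs of posts. All other terms total at most $h^3D^{O(1)}$ in absolute value.

In a placement, the pairs formed by the posts and a courier $j$ in gap $z$ contribute
$$h^2w_j(z^2-z_0^2)+2h^2\tilde\tau_j(z_\kappa-z)=h^2F_j(z)+\lambda_jz+\text{const}.$$
Thus, on placements,
$$\Omega=\text{const}+h^3\Lambda+h^2\Phi+\Psi+O(h^{-2}D^{O(1)}).$$
The values of $\Lambda,\Phi,\Psi$ are multiples of $D^{-3}$ and are bounded by $D^{O(1)}$. Hence every lexicographically minimal placement has $\Omega$ smaller, by at least $D^{-3}/2$, than every tour that is not such a placement.

**Step 2 – Realizing $\Omega$.** Choose an integer $R\le D^{O(1)}$ with all $\tilde\tau_i+Rw_i>0$, and set
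$$p_i=\varepsilon w_i,\qquad t_i=\frac{\tilde\tau_i+Rw_i}{\varepsilon h^3}.$$
Site $j$ is reached with probability $1-\varepsilon\sum_{i\text{ before }j}w_i+O(\varepsilon^2D^{O(1)})$. The total latency of a full tour is $\Lambda$ plus a constant. So (1) gives
$$C_T=\text{const}+\Lambda-h^{-3}\sum_{i\text{ before }j}w_i(\tilde\tau_j+Rw_j)+O(\varepsilon D^{O(1)}).$$
The sums of $w_iw_j$ and of $w_i\tilde\tau_j+\tilde\tau_iw_j$ over pairs do not depend on the order. Therefore
$$C_T=\text{const}+h^{-3}\Omega+O(\varepsilon D^{O(1)}).$$
Taking $1/\varepsilon$ to be a sufficiently large fixed power of $D$ completes the proof. Q.E.D.

The *type* of a gap is the pair of subnetworks of its two posts. In the constructions below we prescribe only certain *marked* gaps and their types, and complete the layout as follows.

Between successive marked gaps of types $(X,Y)$ and $(X',Y')$, put posts along a $d$-shortest path from $Y$ to $X'$. If $Y=X'$, use a single post. This creates at most $m-1$ *idle* gaps, whose positions between the marked ones we may choose. Extend both ends in the same way to a subnetwork minimizing $d(0,\cdot)$, and call the two outermost gaps idle too. By these choices, couriers in an idle gap never decrease $\Lambda$.

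A marked gap of type $(A,A)$ is an *$A$-base*. Couriers from $A$ leave its length at zero, while the presence of a courier from $B$ makes its length at least $2d(A,B)>0$. We define $B$-bases similarly. All other marked gaps are *slots*.

Write $[XCY]=d(X,C)+d(C,Y)$, and likewise for longer or shorter strings. If the couriers in a gap of type $(X,Y)$ begin in subnetwork $C$ and end in subnetwork $C'$, then the passage through the gap has length at least
$$[XCC'Y].\tag{4}$$

### 3.2 Incomparable Savings

**Theorem 6** *Under Assumption 1, suppose $g_A$ exceeds $g_B$ at some pair and $g_B$ exceeds $g_A$ at another. Then TAP($L$) is strongly NP-hard: it is NP-hard even when all numerators and denominators are polynomially bounded in $n$.*

**Proof –** We reduce from a planar satisfiability problem.

**Step 1 – Slot types.** Choose $(X,Y)$ with $g_A(X,Y)>g_B(X,Y)$, so that $[XAY]<\min\{[XY],[XBY]\}$.

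- If $[XABY]<[XAY]$, then $[XAB]<[XB]$, and we use the type $(X,B)$.
- Otherwise, if $[XBAY]<[XAY]$, then $[BAY]<[BY]$, and we use $(B,Y)$.
- Otherwise we use $(X,Y)$.

By (4), a single courier from $A$ gives a shortest passage through a gap of the chosen type, and every passage without a courier from $A$ is strictly longer. Call such a gap an *$A$-slot*. Define $B$-slots symmetrically.

**Step 2 – The formula.** De Berg and Khosravi [BK] proved satisfiability NP-complete for formulas given with the following kind of drawing. The variables are disjoint segments of a line. Each clause has at most three literals, all positive or all negative. Positive clauses lie above the line, negative clauses lie below it, and clauses are joined to their variables without crossings.

We may assume that every variable occurs negatively exactly once. A variable with no negative occurrence can be set to true. If $v$ has $k\ge2$ negative occurrences, insert new variables $u,v_1,\dots,v_k$ just after it. Replace its $i$th negative occurrence by $\neg v_i$, and add the clauses $\neg v\vee\neg u$ and $u\vee v_i$ for all $i$. These can be drawn without crossings. They force $v\Rightarrow v_i$, and they hold when $v_i=v$ and $u=\neg v$. So satisfiability is preserved.

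Let there be $\nu$ variables and $N$ clauses, and put $S=3N+2$ and $Z=3S(\nu+1)$. For variable number $v$, create:

- a $B$-slot at $3Sv$ for its negative occurrence, with a $B$-base at $3Sv+S$;
- $A$-slots at $3Sv+3,\,3Sv+6,\dots$ for its positive occurrences in the order of the drawing, each with an $A$-base one unit to its right.

Put the idle gaps at multiples of $1/m$ in $[0,Z]$. Write $z^+$ for the base of slot $z$. Every other slot $z'$ of the same subnetwork satisfies
$$|z'-z^+|\ge2|z-z^+|.\tag{5}$$

**Step 3 – The couriers.** The *span* $[a_c,b_c]$ of a clause $c$ is the interval from its first slot to its last. Put $\varphi_c(z)=(z-a_c+1)(z-b_c-1)$. Give each clause a courier, in $A$ if the clause is positive and in $B$ if it is negative, with
$$F_c(z)=K-2NZz+\sum_{c'}\varphi_{c'}(z).$$
The sum is over the clauses $c'$ of the same sign whose span contains that of $c$, including $c$ itself. Take the integer $K$ large enough that $2K/3\le F_c\le4K/3$ on $[0,Z]$. Note that $1\le w_c\le N$ and $\tau_c/w_c\ge Z$, and that neither $w_c$ nor $\tau_c$ depends on $K$.

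For a slot $z$ of clause $c$, define its *price* to be $\pi_z=F_c(z)$. Since the drawing has no crossings, the terms $\varphi_{c'}(z)$ included in $F_c$ are negative, and those of all other clauses of the same sign are positive. Different clauses use different sets of terms. Hence $F_{c''}(z)>\pi_z$ for every other clause $c''$ of that sign.

Also give each slot $z$ a courier in the slot's subnetwork, called its *keeper*, with quadratic
$$y\mapsto\pi_z\,(y-z^+)^2/(z-z^+)^2.$$
This equals $\pi_z$ at $z$ and vanishes only at $z^+$. By (5) it is at least $8K/3$ at every other slot of its subnetwork, which exceeds the price there.

Call a placement *standard* if each clause courier occupies one of its own slots, the keepers of these slots are at their bases, and all other keepers are in their slots. Such a placement minimizes the passage through every gap at once. Therefore every placement minimizing $\Lambda$ has a courier of the right subnetwork in each slot.

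Select one such courier in each slot. It contributes at least the price to $\Phi$, and every unselected courier contributes at least zero. So $\Phi\ge\sum_z\pi_z$. Equality requires each selected courier to be the slot's keeper or its clause courier, and each unselected courier to be a keeper at its base. Thus the placements minimizing $(\Lambda,\Phi)$ are exactly the standard ones.

**Step 4 – The value of $\Psi$.** In a standard placement, let $x_z=1$ if a clause courier occupies slot $z$, and $x_z=0$ otherwise. The keeper of $z$ is at $z+(z^+-z)x_z$.

Two intervals $[z,z^+]$ are disjoint or strictly nested. So the order of two keepers depends on at most one of the $x_z$.

A clause courier $c$ in slot $y$ precedes the keeper of $z$ if $y\le z$, and follows it if $y>z^+$. The remaining case, $z<y<z^+$, occurs exactly when $z$ is the negative slot and $y$ a positive slot of the same variable. Call such a pair *conflicting*. For a conflicting pair, $c$ precedes the keeper exactly when $x_z=1$. If the keeper has leading coefficient $w$, this increases $\Psi$ by
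$$e_{yz}=w_c\,w\,(\tau_c/w_c-z^+)\ge\frac{2K}{3S^2}.$$

Choose the numbers $\lambda$ of the keepers to cancel all terms linear in the $x_z$. Then
$$\Psi=\text{const}+\sum_{(y,z)\text{ conflicting}}e_{yz}x_yx_z+\Psi_0,$$
where $\Psi_0$ comes from pairs of clause couriers. It has a polynomial bound independent of $K$. Choose a polynomially bounded $K$ for which also $2K/(3S^2)>2\max|\Psi_0|$.

A minimizer now avoids all conflicts whenever this is possible. It is possible exactly when one literal can be chosen from each clause consistently, that is, when the formula is satisfiable. All layout data are polynomially bounded multiples of $1/(2mS^5)$, so Theorem 5 applies with a polynomial $D$. Q.E.D.

### 3.3 Comparable Savings

If $g_A\le g_B$, then no slot can be reserved for $A$. We distinguish the two subnetworks through their bases.

**Theorem 7** *Under Assumption 1, suppose $A\ne B$ are transit and $g_A\le g_B$ at every pair. Then TAP($L$) is NP-hard.*

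**Proof –** We reduce from Partition [GJ]: given positive integers $s_1,\dots,s_\nu$ with even sum $S$, does some subset sum to $S/2$? As is usual in reductions for weighted completion times [BCS], we make the objective a squared imbalance.

**Step 1 – The slot type.** Choose $(X,Y)$ with $g_A(X,Y)>0$ and give every slot this type. Abbreviate the two savings at this pair to $\gamma_A\le\gamma_B$.

Since $g_A(X,B)\le g_B(X,B)=0$, we have $[XABY]\ge[XBY]$. Likewise $[XBAY]\ge[XBY]$. By (4), the couriers in a slot decrease $\Lambda$ by at most $\gamma_B$, and by at most $\gamma_A$ if none of them is from $B$.

**Step 2 – The layout.** Put
$$\delta=\frac1{1000S^3},\qquad u_j=1+2\delta\sum_{k<j}s_k,\qquad v_j=u_j+\delta s_j.$$
Then $1=u_1<v_1<u_2<\dots<v_\nu<1+2\delta S\le1.002$.

For each of these $2\nu$ numbers $u$, create a *left slot* at $-u$, an $A$-base at $u$, and a *right slot* at $u+2$. Successive bases are separated by a single post, so all idle gaps can be put outside $[0,5/2]$.

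For each $u$, create couriers $a_u\in A$ and $b_u\in B$. For each $j$, create a courier $e_j\in B$. Their quadratics are
$$\begin{aligned}
a_u:&\quad \frac{(z-u)^2}{u}=-4z+\frac{(z+u)^2}{u},\\
b_u:&\quad -4z+\frac{7(z+u)^2}{4(u+1)}=3z-7+\frac{7(z-u-2)^2}{4(u+1)},\\
e_j:&\quad 3z-7+(z-u_j-2)(z-v_j-2).
\end{aligned}$$
Give slot $z$ the price $\pi_z=\max\{-4z,\,3z-7\}$. We need two facts.

*(i) At every slot, every quadratic is at least the price. Equality holds only for $a_u$ at $-u$, for $b_u$ at $-u$ and $u+2$, and for $e_j$ at $u_j+2$ and $v_j+2$.*

This follows directly from the formulas except in two cases. At a right slot, the value of $a_u$ exceeds $3.9$ and the price is below $2.1$. At a left slot, the value of $e_j$ exceeds $5.9$ and the price is below $4.1$.

*(ii) The quadratic of $a_u$ is positive except at its base $u$, where it vanishes. Those of $b_u$ and $e_j$ are positive at every gap other than a base.*

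Such gaps lie outside $[0,5/2]$. There the value of $b_u$ is at least $\max\{-4z,3z-7\}>0$. The value of $e_j$ is at least $z^2-3z+2$ for $z<0$, and at least $1/2-10^{-6}$ for $z>5/2$.

**Step 3 – Standard placements.** Call a placement *standard* if, for each $j$, the five couriers of item $j$ are in one of the following two states.

| | $a_{u_j}$ | $b_{u_j}$ | $e_j$ | $b_{v_j}$ | $a_{v_j}$ |
|---|---|---|---|---|---|
| $x_j=0$ | base $u_j$ | $-u_j$ | $u_j+2$ | $v_j+2$ | $-v_j$ |
| $x_j=1$ | $-u_j$ | $u_j+2$ | $v_j+2$ | $-v_j$ | base $v_j$ |

There are $4\nu$ slots and $3\nu$ couriers from $B$. By Step 1, the couriers decrease $\Lambda$ by at most $4\nu\gamma_A+3\nu(\gamma_B-\gamma_A)$. The decrease is strictly smaller if a slot is empty or a courier from $B$ is at a base. Standard placements attain the bound.

In a placement minimizing $\Lambda$, we can therefore select one courier in each slot, and (i) and (ii) give $\Phi\ge\sum_z\pi_z$. Equality requires each selected courier to meet its price, and each unselected courier to be some $a_u$ at its base.

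For item $j$, the equalities in (i) form a path that alternates between five couriers and four slots, with ends $a_{u_j}$ and $a_{v_j}$. Exactly one of these couriers is unselected, and it must be an end. Its choice determines the positions of the other four. So the placements minimizing $(\Lambda,\Phi)$ are exactly the standard ones.

**Step 4 – The value of $\Psi$.** Pairs of couriers within item $j$ contribute an affine function of $x_j$. For two items $k<j$, the couriers appear in the order
$$\text{left}_j,\ \text{left}_k,\ \text{base}_k,\ \text{base}_j,\ \text{right}_k,\ \text{right}_j.$$
If $\text{base}_j$ and $\text{right}_k$ were exchanged, the five couriers of item $k$ would be consecutive in this list. The pairs between the two items would then contribute a function of $x_j$ alone. The actual order contributes in addition
$$\tau(\text{base}_j)\,w(\text{right}_k)-\tau(\text{right}_k)\,w(\text{base}_j),\tag{6}$$
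where $w$ and $\tau$ are summed over each group.

Courier $a_u$ has $(w,\tau)=(1/u,1)$. Courier $b_u$ has $w=7/(4(u+1))$ and $\tau=w+1/4$. Hence the pair $(w,\tau)$ of $\text{base}_j$ is $(1/u_j-\alpha_jx_j,\,1)$, and that of $\text{right}_k$ is a constant plus $\beta_kx_k(1,1)$, where
$$\alpha_j=\frac{\delta s_j}{u_jv_j},\qquad \beta_k=\frac{7\delta s_k}{4(u_k+1)(v_k+1)}.$$
The coefficient of $x_jx_k$ in (6) is therefore
$$\alpha_j\beta_k=\tfrac7{16}\,\delta^2s_js_k\,\xi_{jk},\qquad 1-6\delta S\le\xi_{jk}\le1.$$

Courier $a_{u_j}$ is at $u_j(1-2x_j)$, so its number $\lambda$ lets us prescribe the coefficient of $x_j$. Choose these numbers so that
$$\Psi=\text{const}+\tfrac7{32}\,\delta^2\Bigl[\Bigl(\sum_js_jx_j-\tfrac S2\Bigr)^2-\Delta\Bigr],$$
where
$$0\le\Delta=2\sum_{k<j}s_js_k(1-\xi_{jk})x_jx_k\le6\delta S^3<1.$$
The square is an integer. A minimizer of $\Psi$ therefore makes it zero exactly when a partition exists. Theorem 5 completes the reduction. Q.E.D.

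### 3.4 Three and Four Subnetworks

**Theorem 8** *For every table with at most three subnetworks that satisfies Assumption 1, TAP($L$) is polynomial. It is strongly NP-hard for the metric table on subnetworks $1,2,3,4$ given by*
$$L_X=1,\qquad L_{XY}=2|X-Y|\ \ (X\ne Y),\qquad L_{0X}=3.$$

**Proof –** Under Assumption 1, $g_A(X,Y)>0$ forces $A,X,Y$ to be distinct and $d(X,Y)$ to be strictly the longest side of their triangle. With three subnetworks this can happen for only one $A$, so Theorem 4 applies.

In the displayed table, $g_2(1,3)=g_3(2,4)=1$ and $g_3(1,3)=g_2(2,4)=0$, so Theorem 6 applies. Q.E.D.

## 4 Conclusion

For a fixed symmetric latency table satisfying Assumption 1, the number of transit subnetworks decides the complexity of the Travelling Agent Problem. With none, each subnetwork can be sorted, apart from the two ends of the tour. With one, sorting can fail, but a rule on triples of sites still gives a polynomial dynamic program. With two or more, the problem is NP-hard.

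Three questions remain open. We have not tried to optimize the exponent in Theorem 4. We do not know whether the hardness in Theorem 7 is always strong. Finally, the hardness proofs use Assumption 1, so they do not cover tables such as two subnetworks with $L_1+L_2>2L_{12}$.
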